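# On the Time-Scales of Deep Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep recurrent networks are believed to operate on longer time-scales than shallow ones. Existing depth separations for multiplicative networks measure how intricate the dependence on the past can be, and leave the time-scale undetermined. We introduce the *Start-End latency*, the number of blank steps for which a network can hold information before that information first affects its output. For Recurrent Arithmetic Circuits with $R$ channels per layer and arbitrary real weights, we prove that the largest latency is $R-1$ at depth one and $2^{2^{\Theta(R)}}$ at every fixed depth of two or more. If the gates of a layer may also depend on that layer's own state, it is a tower of exponentials of height $\Theta(R)$. Reproducing data exactly after an uncued delay of $B$ steps therefore takes $\Theta(B)$, $\Theta(\log\log B)$ and $\Theta(\log^* B)$ channels in these three architectures. The upper bounds follow from a zero estimate for arbitrary polynomial maps, which also lowers the Ackermannian bound for testing equality of polynomial recursive sequences to a primitive recursive one.

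*Keywords:* recurrent neural networks, depth, long-term memory, arithmetic circuits, polynomial dynamics.

## 1. Introduction

Stacking is a standard way to improve a recurrent network, and experiments indicate that higher layers follow longer time-scales [5]. Levine, Sharir, Ziv and Shashua [7] sought a theoretical account of this effect. They introduced Recurrent Arithmetic Circuits (RACs), in which each layer multiplies its state by a signal from the layer below, and proved that a second layer increases the Start-End separation rank combinatorially. They also found experimentally, on orthogonal RNNs, that deeper networks copy data across longer delays. Related tensor methods compare recurrent and non-recurrent models [6]. More recently, Lizaire et al. [9] showed that depth raises the polynomial degree of multiplicative networks, and that the lag with which a linear network can reproduce a real-valued stream is proportional to depth times width.

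Rank and degree do not measure time. For example, a function that returns its first input has separation rank one, however long the sequence is. This leaves a basic question: *what is the longest time-scale that a multiplicative recurrent network of given depth and width can generate?*

We recall RACs in Section 2, and in Section 3 make the question precise through the *Start-End latency*. Section 4 bounds the largest latency from both sides, and Section 5 applies the bounds to an exact, uncued version of the Copying Memory Task:

| Architecture | Largest latency at width $R$ | Width needed for delay $B$ |
|---|---|---|
| RAC of depth 1 | $R-1$ | $\Theta(B)$ |
| RAC of fixed depth $L\ge2$ | $2^{2^{\Theta(R)}}$ | $\Theta(\log\log B)$ |
| Multiplicative feedback | tower of height $\Theta(R)$ | $\Theta(\log^*B)$ |

For instance, two layers of 31 channels can hold a bit for $10^{44}$ steps, during which it has no effect on the output, and then output it. One layer needs more than $10^{44}$ channels to do so.

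The lower bound for deep RACs rests on a gadget that squares the period of a circuit by sending a signal through the *same* circuit twice. This resembles Lipton's repeated squaring for vector addition systems [8]. Here, however, the mechanism must be deterministic and linear in its own state, with no feedback to the layer that controls it.

The upper bounds concern the number of steps for which an orbit of a polynomial map can stay on a hypersurface before leaving it. Novikov and Yakovenko [10] obtained a tower bound for dimension-preserving maps. RACs are not of this kind, since a vanishing gate erases a channel. For arbitrary maps, the best bound we know of is Ackermannian. It comes from the polynomial automata of Benedikt et al. [2], and Clemente et al. [3] raise the problem of improving it. We prove a tower bound for all polynomial maps, and show that a tower is necessary over the reals. Our argument combines induction on dimension with counting irreducible components, as do [10] and the effective difference Nullstellensatz of Ovchinnikov, Pogudin and Scanlon [11].

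Like the theorem of [7], our results concern exact computation with real weights.

## 2. Recurrent Arithmetic Circuits

We use the model of [7]. Inputs $x^1,x^2,\ldots\in\mathcal X$ are encoded by a map $\mathbf f:\mathcal X\to\mathbb R^M$. An RAC of depth $L$ and width $R$ computes

$$
\mathbf h^{t,l}=\big(W^{\mathrm H,l}\mathbf h^{t-1,l}\big)\odot\big(W^{\mathrm I,l}\mathbf h^{t,l-1}\big),\qquad \mathbf h^{t,0}=\mathbf f(x^t),\qquad \mathbf y^t=W^{\mathrm O}\mathbf h^{t,L}. \tag{1}
$$

Here $\mathbf h^{t,l}\in\mathbb R^R$ for $1\le l\le L$, and $\odot$ is the entrywise product. The weights and the initial states $\mathbf h^{0,l}$ are arbitrary. For each channel, we call the first factor in (1) its *hidden factor* and the second its *gate*. Layers with fewer than $R$ channels are padded with idle ones.

In an RAC, every gate is supplied from below. To see what this restriction costs, we also consider *feedback networks* of width $R$:

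$$
\mathbf h^t=G\big(\mathbf h^{t-1},\mathbf f(x^t)\big)\in\mathbb R^R,\qquad \mathbf y^t=W^{\mathrm O}\mathbf h^t, \tag{2}
$$

where $G$ is any polynomial map of degree at most two.

We write $\mathrm{tow}_d(0)=1$ and $\mathrm{tow}_d(k+1)=d^{\mathrm{tow}_d(k)}$. We abbreviate $\mathrm{tow}_2$ to $\mathrm{tow}$, and let $\log^*B$ be the least $k$ with $\mathrm{tow}(k)\ge B$.

## 3. Time-Scales Generated by Recurrent Networks

We first define our measure of time-scale, and then develop the tool that bounds it.

### 3.1 The Start-End Latency

Fix a blank symbol $\square\in\mathcal X$, and let $\mathbf y(u)$ be the output after reading the string $u$. For two Start strings $u,u'$ of equal length, define

$$
\mathrm{lat}(u,u')=\min\{k\ge0:\ \mathbf y(u\,\square^k)\ne\mathbf y(u'\,\square^k)\},
$$

with the value $\infty$ if the outputs never differ. A finite latency $k$ requires two things. The network must retain the distinction between $u$ and $u'$ for $k$ steps, and it must measure those steps itself, since the input gives no cue.

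Let $D(L,R)$ be the supremum of the finite latencies over all RACs of depth $L$ and width $R$, all encodings and all Start strings. Define $D_{\mathrm{fb}}(R)$ in the same way for feedback networks.

It is not obvious that these quantities are finite. A rotation of two channels can have any period, and a single real weight can encode any integer. The bounds below do not depend on the magnitude or the precision of the weights.

### 3.2 Bounding the Latency via Algebraic Varieties

On blank input, a pair of runs evolves by a fixed polynomial map, and the difference between their outputs is a polynomial in the state. We therefore consider a polynomial map $F:\mathbb C^N\to\mathbb C^N$, a polynomial $P$, and the *exit time*

$$
\tau(z)=\min\{t\ge0:\ P(F^t(z))\ne0\},
$$

which is $\infty$ if there is no such $t$.

For a nonempty irreducible variety $V\subseteq\mathbb C^N$, let $V_t$ be the Zariski closure of $F^t(V)$. Each $V_t$ is irreducible, $(V_t)_s=V_{t+s}$, and $\dim V_t$ is non-increasing in $t$. Moreover, $P\circ F^t$ vanishes identically on $V$ exactly when $P$ vanishes identically on $V_t$.

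We use the Bézout inequality [4] in the following form. If a polynomial $Q$ does not vanish identically on $V$, then the degrees of the irreducible components of $V\cap\{Q=0\}$ sum to at most $\deg V\cdot\deg Q$.

**Claim 1.** *Suppose that $\deg(P\circ F^t)\le\delta(t)$ for all $t$, where $\delta$ is non-decreasing and takes positive integer values. Set*

$$
a_0=0,\qquad \Delta_0=1,\qquad a_{c+1}=2a_c+\Delta_c,\qquad \Delta_{c+1}=\Delta_c\,\delta(a_{c+1}).
$$

*Then every finite exit time is at most $a_{N+1}$.*

*Proof.* For $c=0,\ldots,N+1$ we construct a finite family $\mathcal V_c$ of nonempty irreducible varieties such that:

1. every $z$ with $a_c<\tau(z)<\infty$ lies in a member of $\mathcal V_c$;
2. $\dim V_{a_c}\le N-c$ for every $V\in\mathcal V_c$;
3. the degrees of the members sum to at most $\Delta_c$.

Property 2 forces $\mathcal V_{N+1}$ to be empty, so the claim will follow from property 1. Note that property 2 concerns the dimension of a *future image* of $V$, while property 3 concerns the degree of $V$ itself. This is what allows $F$ to collapse dimensions.

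Take $\mathcal V_0=\{\mathbb C^N\}$. Given $\mathcal V_c$, write $a=a_c$, $\Delta=\Delta_c$ and $a'=2a+\Delta$. For each $V\in\mathcal V_c$, let $j$ be the least index $j\ge a$ for which $P\circ F^j$ does not vanish identically on $V$.

*Case 1: there is no such $j$.* Discard $V$. It contains no point with $a'<\tau<\infty$.

*Case 2: $j\le a'$.* Replace $V$ by the irreducible components of $V\cap\{P\circ F^j=0\}$. They contain every point of $V$ with $\tau>a'$, and their total degree is at most $\delta(a')\deg V$. For each such component $Y$,

$$
Y_a\subseteq V_a\cap\{P\circ F^{j-a}=0\}\subsetneq V_a .
$$

Since $V_a$ is irreducible, $\dim Y_{a'}\le\dim Y_a\le N-c-1$.

*Case 3: $j>a'$.* Keep $V$. We must show that $\dim V_{a'}\le N-c-1$.

Let $a\le i\le a+\Delta$. The polynomials $P\circ F^s$ with $0\le s\le a$ vanish identically on $V_i$, and $P\circ F^{j-i}$ does not. The points of $V_i$ at which the latter is nonzero are dense in $V_i$ and satisfy $a<\tau<\infty$. By property 1 and irreducibility, $V_i$ lies in a single member of $\mathcal V_c$.

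There are at most $\Delta$ members, so two of these $\Delta+1$ indices, say $i<i'$, give the same member $C$. Suppose that $\dim V_{a'}\ge N-c$. Since $i'+a\le a'$, both $V_{i+a}$ and $V_{i'+a}$ have dimension at least $N-c$. Both lie in the irreducible variety $C_a$, whose dimension is at most $N-c$. Hence

$$
V_{i+a}=C_a=V_{i'+a}.
$$

The sequence $(V_t)$ is therefore periodic from $t=i+a$ onwards, and $V_j=V_t$ for some $t\in[a,a']$. But $P$ vanishes identically on $V_t$ and not on $V_j$, a contradiction.

The resulting family $\mathcal V_{c+1}$ has all three properties. ∎

The size of this bound is governed by the growth of degree over time.

**Claim 2.** *Let $\tau$ be a finite exit time.*

*(a) If $\deg(P\circ F^t)\le(t+1)^{\kappa-1}$ for all $t$, with an integer $\kappa\ge2$, then $\tau<3^{\kappa^N}$.*

*(b) If $F$ and $P$ have degree at most $d$, with $d\ge2$, then $\tau<\mathrm{tow}_d(N+2)$.*

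*Proof.* Put $s_c=a_{c+1}+1=2a_c+\Delta_c+1$. Then $\tau<s_N$, $s_0=2$, and

$$
s_{c+1}=2s_c-1+\Delta_c\,\delta(s_c-1).
$$

(a) Take $\delta(t)=(t+1)^{\kappa-1}$. Then $s_1=3+2^{\kappa-1}\le3^\kappa$. For $c\ge1$ we have $\Delta_c\le s_c-3$, so

$$
s_{c+1}\le2s_c+(s_c-3)s_c^{\kappa-1}\le s_c^\kappa .
$$

(b) Take $\delta(t)=d^{t+1}$. Since $\Delta_c\le s_c-1$ and $2s_c\le d^{s_c}$, we get $s_{c+1}\le s_cd^{s_c}$, and hence $2s_{c+1}\le d^{2s_c}$. Finally, $2s_0=4\le\mathrm{tow}_d(2)$. ∎

## 4. Depth Enhanced Time-Scales in Recurrent Networks

We now state the main results. The upper bounds are proved here, and the constructions are given in full in Appendix A.

### 4.1 Separating Shallow from Deep Recurrent Networks

**Theorem 1.** *The largest Start-End latency of an RAC satisfies:*

1. *$D(1,R)=R-1$.*
2. *For all $L\ge2$ and $R\ge15$,*

$$
2^{\,2^{(L-1)\lfloor (R-8)/7\rfloor}}\ \le\ D(L,R)\ <\ 3^{\,L^{2RL}}.
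$$

*The upper bound holds for every $R$. The lower bound is achieved with three one-hot input symbols.*

Thus $\log\log D(L,R)=\Theta(R)$ at every fixed depth $L\ge2$. When the depth also varies, $\log\log D(L,R)$ lies between $\Omega(RL)$ and $O(RL\log L)$.

The construction gives each layer a time-scale of its own. Each layer emits a signal that is nonzero once per period, and the next layer raises that period to the power $2^{\Omega(R)}$. Conversely, the first $l$ layers of any RAC form an RAC of depth $l$, so no linear readout of layer $l$ has finite latency above $D(l,R)$.

The theorem also says how long a test of equivalence must be. The proof of the upper bound allows the two runs to have different weights. Hence two RACs of depth $L\ge2$ and width $R$ that agree for $3^{L^{2RL}}$ consecutive steps of a constant input agree for as long as that input continues. By the lower bound, a doubly exponential test length is necessary.

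*Proof of part 1.* On blank input, a shallow RAC multiplies its state by a fixed $R\times R$ matrix $A$. After $k$ blanks, the outputs of two runs differ by $W^{\mathrm O}A^k(\mathbf h-\mathbf h')$. If this vanishes for all $k<R$, it vanishes for all $k$ by the Cayley–Hamilton theorem.

For equality, let $W^{\mathrm H,1}$ be the cyclic shift, start from the last basis vector, and output the last coordinate. Let all gates equal $1$ on the symbols $\square$ and $\alpha$, and $0$ on the symbol $\beta$. Then $\mathrm{lat}(\alpha,\beta)=R-1$. ∎

*Proof of the upper bound in part 2.* Let $d_l(t)$ be the degree of the state of layer $l$ after $t$ blanks, as a polynomial in the states before those blanks. By (1),

$$
d_1(t)\le1,\qquad d_l(0)=1,\qquad d_l(t)\le d_l(t-1)+d_{l-1}(t).
$$

Induction gives $d_l(t)\le1+t(t+1)^{l-2}\le(t+1)^{l-1}$ for $l\ge2$.

Let $F$ be the blank update of two copies of the network, so that $N=2RL$. Let $P$ be the difference between the copies in an output coordinate that differs first. The latency is then an exit time, and Claim 2(a) applies with $\kappa=L$. ∎

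The same proof covers any stack in which each layer is affine in its own state, with coefficients that are polynomials of degree at most $g\ge1$ in the lower layers. There $d_l(t)\le(1+gt)^{l-1}\le(t+1)^{g(l-1)}$, so we may take $\kappa=gL$. Biases, skip connections and polynomial gates therefore leave the doubly exponential law unchanged.

*Proof sketch of the lower bound.* We regard a layer as a directed graph along which a signal moves one edge per step. Rotations in the layer below close certain vertices at periodic times.

Suppose that a subgraph lets a signal through once every $p$ steps. We add an entrance that admits signals only at even-numbered opportunities, and an exit that releases them only at odd-numbered ones. A signal must now cross the subgraph twice, waiting at a third new vertex in between. That vertex is closed at two residues modulo $p+1$, placed so that only one waiting interval in $p+1$ avoids them both.

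Three new vertices and two new rotations thus turn the period $p$ into $2p(p+1)$. Each layer has room for $\Omega(R)$ such steps, and its output serves as a gate for the next layer. The top layer releases the stored data when its signal arrives. See Appendices A.1, A.2 and A.4.

### 4.2 Increase of the Time-Scale with Feedback

The ceiling in Theorem 1 arises because degrees in a stack grow only polynomially with time. Once a layer can gate itself, far longer time-scales become possible.

**Theorem 2.** *For all $R\ge14$,*

$$
\mathrm{tow}\big(\lfloor(R-9)/5\rfloor\big)\ \le\ D_{\mathrm{fb}}(R)\ <\ \mathrm{tow}(2R+2).
$$

*Proof.* For the upper bound, apply Claim 2(b) to two copies of the network, with $d=2$ and $N=2R$. The lower bound is proved in Appendices A.3 and A.4. ∎

Claim 2(b) has a consequence outside machine learning. A *polynomial recursive sequence* is a coordinate of an orbit $F^t(z)$, where $F$ and $z$ are defined over $\mathbb Q$.

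**Corollary 1.** *Two polynomial recursive sequences, defined using $N$ variables in total and maps of degree at most $d$, with $d\ge2$, are equal if their first $\mathrm{tow}_d(N+2)$ terms agree. In particular, their equality is decidable in primitive recursive time.*

*Proof.* Apply Claim 2(b) to the product map and the difference of the two coordinates. To decide equality, compute the stated number of terms. ∎

It matters here that a single map is iterated. When an input letter chooses among several maps, the corresponding problem is Ackermann-hard [2].

## 5. The Copying Memory Task

The Copying Memory Task [1] asks a network to reproduce a string after a delay, and [7] measured the longest delay achieved at each depth. We consider the version in which the network must time the delay itself.

The input consists of $m$ symbols from an alphabet of size $n\ge2$, followed by $B+m$ blanks, where $B\ge1$. There is no trigger symbol. The target is the blank up to time $m+B$, and the $j$-th data symbol at time $m+B+j$. A network *solves the task exactly* if, at every step, its output is the one-hot vector of the target.

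**Theorem 3.** *Fix $m$ and $n$. As $B\to\infty$, the least width that solves the task exactly is:*

1. *$\Theta(B)$ for RACs of depth one;*
2. *$\Theta(\log\log B)$ for RACs of any fixed depth $L\ge2$;*
3. *$\Theta(\log^*B)$ for feedback networks.*

*More precisely, for every $L\ge2$ it suffices to take*

$$
R=7\left\lceil\frac{\log_2\log_2(B+2m)}{L-1}\right\rceil+3mn+2 .
$$

*Proof.* In an exact solution, two data strings with different first symbols have latency $B+1$. The lower bounds on the width therefore follow from the upper bounds of Section 4. The matching networks are constructed in Appendix A.4. ∎

Levine et al. proposed that a fixed budget is better spent on layers than on channels. Theorem 3 confirms this for the present task. Counting all entries of the weight matrices, delay $B$ costs $\Theta(B^2)$ weights at depth one and $\Theta((\log\log B)^2)$ weights at any other fixed depth. With unrestricted depth, constant width and $O(\log\log B)$ weights suffice.

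## 6. Discussion

We have determined the growth rate of the longest time-scale in three multiplicative architectures. It is linear when the gates depend only on the input, doubly exponential when they depend on lower layers, and a tower when they depend on the layer itself. These cases correspond to bounded, polynomial and exponential growth of degree over time.

Exactness and the absence of a cue are both essential. If a trigger is supplied, or if only the largest score matters, a shallow network of constant width can copy a symbol after any delay. Our constructions use exact rotations, with weights such as $\cos(\pi/p)$, and we make no claim about their numerical stability or trainability. The upper bounds apply to every choice of weights, trained or not.

Two questions remain open. The first is whether the factor $\log L$ in our upper bound on $\log\log D(L,R)$ is needed when the depth grows. The second is how large the latency can be when the weights are rational.

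## Appendix A. Deferred Proofs

Throughout this appendix the inputs are one-hot, so the constant $1$ is a linear function of $\mathbf f(x^t)$. Every RAC layer has a *constant channel*. It has initial value $1$, its hidden factor is its own previous value, and its gate is the constant from below. The value $1$ is thus available both as a gate and as a hidden factor. In particular, channels with gate $1$ can run any linear recurrence, and two of them can produce $(\cos\omega t,\sin\omega t)$ for any $\omega$.

A *$p$-clock* is a network whose state does not depend on the input symbols, together with a linear function $c_t$ of its top layer. We require that, for $t\ge0$, $c_t$ is nonzero exactly on one residue class modulo $p$. It is enough to arrange this for all large $t$: taking the state at a suitable late time as the new initial state then gives a $p$-clock with any prescribed residue class.

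### A.1 Squaring a Period with Three Channels

A *gated graph* is a finite directed graph in which each vertex $v$ carries a real sequence $g_v(t)$, $t\ge1$. A *walk* occupies one vertex at each of the consecutive times $s,\ldots,t$, where $s\ge1$, and moves along an edge at every step. It is *open* if $g_v(r)\ne0$ whenever it occupies $v$ at time $r$.

A *$(p,\ell)$-relay of phase $b$* is a gated graph with an entry vertex and an exit vertex that satisfies the following condition. For each starting time $s\equiv b\pmod p$ there is exactly one open walk from entry to exit, and it ends at time $s+\ell$. For other starting times there is none.

**Lemma 1.** *Let $p$ be even and $p\ge2\ell+2$. Adding three vertices to a $(p,\ell)$-relay yields a $(p',\ell')$-relay with*

$$
p'=2p(p+1),\qquad \ell'=p+\ell+2 .
$$

*Again $p'$ is even and $p'\ge2\ell'+2$. The new gates are linear combinations of $1$ and the sines and cosines of $\pi t/p$ and $2\pi t/(p+1)$.*

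*Proof.* Let the given relay have entry $e$, exit $x$ and phase $b$, and put $q=p+1$. Add a new entry $e'$, a waiting vertex $w$ and a new exit $x'$, with edges

$$
e'\to e,\qquad x\to w,\qquad w\to w,\qquad w\to e,\qquad x\to x'.
$$

Give them the gates

$$
g_{e'}(t)=1-\cos\frac{\pi(t-b-p+1)}p,\qquad g_{x'}(t)=1-\cos\frac{\pi(t-b-\ell-1)}p,
$$

$$
g_w(t)=\sin\frac{\pi(t-b-\ell)}q\,\sin\frac{\pi(t-b-p)}q .
$$

These have the required form, by the product-to-sum formula in the case of $g_w$.

An open walk from $e'$ to $x'$ consists of one or more *passes* from $e$ to $x$ inside the old graph, separated by *stays* at $w$. Every pass starts at a time congruent to $b$ modulo $p$, and is determined by that time.

The gate $g_w$ vanishes exactly at $t\equiv b+\ell$ and $t\equiv b+p\pmod q$. Between these zeros, the runs of nonzero values have lengths $p-\ell-1$ and $\ell$, and the first is strictly longer. A stay between passes that start at $s$ and $s+jp$, where $j\ge1$, occupies the $jp-\ell-1$ times

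$$
s+\ell+1,\ \ldots,\ s+jp-1 .
$$

It is therefore open if and only if $j=1$ and $s\equiv b\pmod q$. Two successive stays would require $s\equiv s+p\pmod q$, which is false. So there are at most two passes.

The gate $g_{e'}$ vanishes exactly at $t\equiv b+p-1\pmod{2p}$. It admits precisely the walks whose first pass starts at a time congruent to $b$ modulo $2p$. The gate $g_{x'}$ vanishes exactly at $t\equiv b+\ell+1\pmod{2p}$. It admits precisely the walks whose last pass starts at a time congruent to $b+p$ modulo $2p$. So a single pass is impossible.

The open walks thus have exactly two passes, starting at $s$ and $s+p$, where $s\equiv b$ modulo both $2p$ and $q$. Each such $s\ge2$ gives exactly one open walk, which starts at time $s-1$ and ends at time $s+p+\ell+1$. Since $p$ is even, $2p$ and $q$ are coprime. We have obtained a $(p',\ell')$-relay of phase $b-1$.

Finally, $2\ell'+2=2p+2\ell+6\le3p+4\le2p(p+1)$ for $p\ge2$. ∎

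Put $p_0=2$ and $p_{i+1}=2p_i(p_i+1)$. Since $2p_{i+1}+1=(2p_i+1)^2$,

$$
p_i=\frac{5^{2^i}-1}{2}\ \ge\ 2^{2^i},
$$

and the inequality is strict for $i\ge1$.

### A.2 Clocks in Deep RACs

**Lemma 2.** *For all $k,L\ge1$ there is an RAC of depth $L$ that is a $p_{k(L-1)}$-clock. It has at most $7k+2$ channels in every layer, at most $4k+2$ in the first layer, and at most $3k+2$ in the top layer.*

*Proof.* We use induction on $L$. For $L=1$, take two channels equal to $1$ and $(-1)^t$, and let $c_t$ be their sum.

Suppose that the clock of depth $L$ has been built, with period $p=p_{k(L-1)}$. A single vertex with no edges and with gate $c_t$ is a $(p,0)$-relay. Applying Lemma 1 $k$ times gives a $(p_{kL},\ell)$-relay with $3k+1$ vertices, for some $\ell$ and some phase $b$.

Add $2k$ rotations to layer $L$, using $4k$ channels, so that every gate of this relay is a linear function of $\mathbf h^{t,L}$. Layer $L+1$ consists of a constant channel and one channel for each vertex $v$. The channel of $v$ has initial value $0$ and gate $g_v$. Its hidden factor is the sum of the channels of its in-neighbours, plus the constant channel if $v$ is the entry.

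Unrolling (1) expresses the exit channel at time $t$ as a sum over the walks from entry to exit that end at time $t$. Each walk contributes the product of its gates, so only open walks contribute. There is exactly one if $t>\ell$ and $t\equiv b+\ell\pmod{p_{kL}}$, and there is none otherwise. No cancellation can occur, and restarting from a late state gives the required clock. ∎

### A.3 Clocks with Feedback

**Lemma 3.** *For every $k\ge0$ there is a feedback network of width $5k+1$ that is a $p$-clock for some $p\ge\mathrm{tow}(k+1)$.*

*Proof.* Start with the channel $c_{t+1}=1-c_t$, $c_0=1$, which has period $2$.

Suppose that a channel $c$ equals $1$ at the times $t_j=t_0+jp$, $j\ge0$, and $0$ at all other times, where $p\ge2$. Let $Q$ be the rotation by $\theta=2\pi/2^{p-1}$. Add five channels, $\rho\in\mathbb R^2$ and $u,v,c'\in\mathbb R$, with the quadratic updates

$$
\begin{aligned}
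\rho_{t+1}&=\rho_t+c_t(Q-I)\rho_t, &\qquad u_{t+1}&=2u_t^2-1+c_t\big((\rho_t)_1-1\big),\\
v_{t+1}&=\tfrac12v_t(1+u_t)+c_t(1-v_t), & c'_{t+1}&=c_tv_t .
\end{aligned}
$$

The initial values are $\rho_0=(\cos\theta,\sin\theta)$, $u_0=v_0=1$ and $c'_0=0$.

We claim that at time $t_j$:

- $\rho$ is the unit vector of angle $\varphi=(j+1)\theta$;
- $u=1$;
- $v=1$ if $2^{p-1}$ divides $j$, and $v=0$ otherwise.

This holds for $j=0$, since the new channels do not change before $t_0$. Assume it for $j$. One step later, $\rho$ has advanced by $\theta$, $u=\cos\varphi$ and $v=1$. In each of the next $p-1$ steps, $\rho$ is unchanged, $v$ is multiplied by $(1+u)/2$, and the angle of $u$ doubles. At time $t_{j+1}$ we therefore have

$$
u=\cos(2^{p-1}\varphi)=1,\qquad v=\prod_{i=0}^{p-2}\frac{1+\cos(2^i\varphi)}2 .
$$

If $2^{p-1}$ divides $j+1$, every factor equals $1$. Otherwise $j+1$ is an odd multiple of $2^r$ for some $r\le p-2$, and the factor with $i=p-2-r$ vanishes. This proves the claim.

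Consequently $c'$ equals $1$ at the times $t_0+1+jp'$, $j\ge0$, and $0$ at all other times, where $p'=p\,2^{p-1}\ge2^p$. Repeating the step $k$ times proves the lemma. ∎

### A.4 From Clocks to Memory

**Lemma 4.** *Let $1\le B\le p-2m$. An RAC $p$-clock of depth at least two, with a constant channel in each layer, extends to an exact solution of the copying task by adding at most $3mn$ channels per layer. A feedback $p$-clock extends to one by adding at most $4mn$ channels.*

*Proof.* Choose the residue class of the clock to be $m+B$. Among the times $0\le t\le B+2m$, the value $c_t$ is then nonzero only at $t=m+B$.

*Storage.* Add to the first layer a shift register of $m$ channels, with values $\chi_i^t=\mathbf 1[t=i]$ for $0\le i<m$. For each position $1\le j\le m$ and each data symbol $\alpha$, add two channels with initial value zero:

$$
u_{j,\alpha}^t=\chi_{j-1}^{t-1}\cdot\mathbf 1[x^t=\alpha],\qquad s_{j,\alpha}^t=s_{j,\alpha}^{t-1}+u_{j,\alpha}^{t-1}.
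$$

For $t>j$ we have $s_{j,\alpha}^t=\mathbf 1[x^j=\alpha]$. This uses $m+2mn$ channels. Each intermediate layer passes the $mn$ stored values upwards without delay, using hidden factor $1$.

*Release.* Write $r_0^t=c_t$. Add to the top layer the following $m-1+mn$ channels, all with initial value zero:

$$
r_j^t=r_{j-1}^{t-1}\quad(1\le j<m),\qquad z_{j,\alpha}^t=r_{j-1}^{t-1}\cdot s_{j,\alpha}^t\quad(1\le j\le m).
$$

During the task, $z_{j,\alpha}^t$ vanishes except at $t=m+B+j$, where it equals $c_{m+B}\,\mathbf 1[x^j=\alpha]$. Let the score of $\alpha$ be $\sum_jz_{j,\alpha}^t/c_{m+B}$, and let the score of the blank be $1$ minus the sum of the other scores. This is a linear readout, and it equals the one-hot target.

In a feedback network, place all of these channels and a constant channel in the single layer, and use $s_{j,\alpha}^{t-1}$ in the update of $z_{j,\alpha}^t$. This value is already correct at the release time, because $m+B\ge2$. All updates have degree at most two, and we have added $2m+3mn\le4mn$ channels. ∎

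**Lower bound in Theorem 1.** Take $m=1$, $n=2$ and $k=\lfloor(R-8)/7\rfloor\ge1$. Lemmas 2 and 4 give an RAC of depth $L$ and width at most $7k+8\le R$ that solves the task with $B=p_{k(L-1)}-2$. Its latency is

$$
B+1=p_{k(L-1)}-1\ \ge\ 2^{2^{k(L-1)}}. \qquad ∎
$$

For $L=2$ and $k=6$, the two layers have $31$ and $22$ channels, and $p_6>2\cdot10^{44}$. This is the example in Section 1.

**Lower bound in Theorem 2.** Take $m=1$, $n=2$ and $k=\lfloor(R-9)/5\rfloor\ge1$. Lemmas 3 and 4 give a feedback network of width at most $5k+9\le R$ whose latency is at least $\mathrm{tow}(k+1)-1\ge\mathrm{tow}(k)$. ∎

**Networks for Theorem 3.** At depth one, feed each channel $u_{j,\alpha}$ of Lemma 4 into a shift register of length $m+B$, and read the scores from the ends of these registers and a constant channel. The width is $O(B)$.

At depth $L\ge2$, take $k=\lceil\log_2\log_2(B+2m)/(L-1)\rceil$. Then $p_{k(L-1)}\ge B+2m$, and Lemmas 2 and 4 give width at most $7k+3mn+2$.

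With feedback, take $k=\log^*(B+2m)$. Lemmas 3 and 4 give width at most $5k+4mn+1$. ∎
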